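\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Anchored Natural Hypergradient Descent: Optimal Sample Complexity for Well-Specified Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilevel optimization with a well-specified maximum likelihood problem at the inner level. For this class, Kong, Chen, Zhang and Mou (2026) proved that Natural Hypergradient Descent reduces the squared hypergradient norm to $\epsilon$ with $\tilde{\cO}(\epsilon^{-2})$ samples. Variance-reduced methods for general bilevel problems need about $\epsilon^{-3/2}$. We show that the optimal sample complexity at confidence $1-\delta$ is $\Theta(\epsilon^{-1}\log(1/\delta))$. Our method fits the inner model once. It then follows the inner solution by matching log-likelihood values on batches of constant size. It uses no second derivatives, and its analysis needs neither Lipschitz Hessians nor bounded gradient noise. If the batches are simulated from the fitted model, its use of data also matches our lower bound in the condition number, the inner dimension and the outer smoothness constants.
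\end{abstract}

\section{Introduction}
Many learning tasks tune one set of variables through the solution of a training problem. They take the bilevel form
\[
\min_{v\in\R^{d_1}}\ \Phi(v):=f(v,\theta^*(v)),\qquad \theta^*(v):=\argmin_{\theta\in\Theta}\ell(v,\theta),\qquad\Theta\subseteq\R^d .
\]
With $J_v:=\nabla\theta^*(v)$, the hypergradient is
\begin{equation}\label{eq:hyper}
\nabla\Phi(v)=\nabla_vf(v,\theta^*(v))+J_v^\top\nabla_\theta f(v,\theta^*(v)).
\end{equation}
We call $v$ \emph{$\epsilon$-stationary} if $\|\nabla\Phi(v)\|^2\le\epsilon$, and we quote all rates in this convention.

Kong et al.~\cite{kong} considered a deterministic outer objective and the inner objective
\[
\ell(v,\theta)=\E_{\xi\sim q}[l(v,\theta,\xi)],\qquad l(v,\theta,\xi)=-\log p(\xi;v,\theta).
\]
They assumed that the model is \emph{well specified}: $p(\cdot;v,\theta^*(v))=q$ for every $v$. The inner Hessian at the optimum is then a Fisher information matrix (FIM). Their Natural Hypergradient Descent (NHGD) estimates it by the empirical FIM (EFIM) of the gradients generated by inner SGD. Their main theorem states that $K$ outer iterations, with $T$ samples in each, give
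\begin{equation}\label{eq:old}
\frac1K\sum_{k}\|\nabla\Phi(v_k)\|^2=\cO\Big(\frac1K+\frac{\log(KT/\delta)}{T}\Big)
\end{equation}
with probability $1-\delta$. The total is $KT=\tilde\cO(\epsilon^{-2})$ samples, as for methods that ignore the statistical model. One is led to ask:
\begin{center}
\emph{How many samples does a well-specified inner problem actually require?}
\end{center}

We show that the product $KT$ can be replaced by the sum $K+T$. The reason is that well-specification gives identities for individual samples, beyond the Fisher identity for their average. For every $v$,
\begin{equation}\label{eq:key}
l(v,\theta^*(v),\xi)=-\log q(\xi),\qquad \nabla_vl(v,\theta^*(v),\xi)+J_v^\top\nabla_\theta l(v,\theta^*(v),\xi)=0 .
\end{equation}
By the first identity, one accurate fit at the initial point $v_1$, which we call the \emph{anchor}, approximates the loss of each sample at the inner optimum for \emph{all} $v$. Finding $\theta^*(v)$ becomes a regression problem with almost no noise. By the second identity, so does finding $J_v$. We call the resulting method \emph{Anchored Natural Hypergradient Descent} (ANHGD).

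\paragraph{Contributions.}
1. \textit{Algorithmically}, ANHGD uses the EFIM both to update the inner variable and to form the hypergradient. It needs only values and gradients of $l$. On average, an outer iteration uses a constant number of batches, whose size is independent of $\epsilon$, $\delta$ and $d_1$.

2. \textit{Theoretically}, we prove three results.
(1) Given the anchor, two batches estimate the hypergradient to the anchor's accuracy, however far $v$ is from $v_1$ (Theorem~\ref{thm:approx}).
(2) Under weaker assumptions than those of~\cite{kong}, ANHGD needs $\cO(\epsilon^{-1}\log(1/\delta))$ samples and gradient evaluations (Theorem~\ref{thm:main}).
(3) No procedure can use fewer samples, up to a constant factor (Theorem~\ref{thm:lower}). For $d_1\ge d\ge2$, condition number $\kappa$ above an absolute constant, and small $\epsilon$, the minimax number of data points is
\[
\Theta\Big(\frac{\kappa^2G^2\,(d+\log(1/\delta))}{\epsilon}\Big),
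\]
where $G$, defined in~\eqref{eq:const}, is the scale of the outer objective.

\section{Related Works}
\subsection{Hypergradient Descent}
Finite-sample analysis of stochastic hypergradient methods goes back to Ghadimi and Wang~\cite{gw}. Later methods reach $\tilde\cO(\epsilon^{-2})$ samples~\cite{ji,amigo,soba}. Variance reduction gives $\tilde\cO(\epsilon^{-3/2})$ when the sampled derivatives are sufficiently smooth~\cite{sustain,vrbo,fde}, and the logarithm can be removed~\cite{spaba}. To our knowledge, no better rate was available for the well-specified class. Table~\ref{tab} compares these results.

For general problems with a noisy gradient oracle, recent lower bounds give $\Omega(\epsilon^{-3})$~\cite{gu}, and the complexity is $\Theta(\epsilon^{-2-1/p})$ under smoothness of order $p$~\cite{pan}. These bounds do not apply here. Our problem class is smaller, we observe loss values, and, like variance-reduced methods, we evaluate a sample at more than one point.

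\begin{table}[t]
\centering\small
\caption{Samples needed for $\epsilon$-stationarity. Only the last three rows assume well-specification. MSE and H.P. mark guarantees in mean square and with high probability.}\label{tab}
\begin{tabular}{lccl}
\toprule
Method & Samples & Bound & Access to $l$\\
\midrule
stocBiO, AmIGO, SOBA~\cite{ji,amigo,soba} & $\tilde\cO(\epsilon^{-2})$ & MSE & first and second derivatives\\
SUSTAIN, VRBO~\cite{sustain,vrbo} & $\tilde\cO(\epsilon^{-3/2})$ & MSE & first and second derivatives\\
SPABA~\cite{spaba} & $\cO(\epsilon^{-3/2})$ & MSE & first and second derivatives\\
FdeHBO~\cite{fde} & $\tilde\cO(\epsilon^{-3/2})$ & MSE & gradients\\
\midrule
NHGD~\cite{kong} & $\tilde\cO(\epsilon^{-2})$ & H.P. & gradients, mixed derivatives\\
\textbf{ANHGD} (Theorem~\ref{thm:main}) & $\cO(\epsilon^{-1}\log\frac1\delta)$ & H.P. & values and gradients\\
\textbf{Lower bound} (Theorem~\ref{thm:lower}) & $\Omega(\epsilon^{-1}\log\frac1\delta)$ & H.P. & unrestricted\\
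\bottomrule
\end{tabular}
\end{table}

\subsection{Fisher and Outer-Product Approximations}
We take the problem class and the use of the EFIM from~\cite{kong}, which builds on natural gradient descent~\cite{amari}. Drawing samples from the model to estimate its FIM is standard in that literature~\cite{martens}. Giovannelli, Kent and Vicente~\cite{gkv} replace both second-order blocks of the hypergradient by outer products of gradients, and Liao, Dangel and Yu~\cite{kfac} use Kronecker-factored curvature. In bilevel reinforcement learning, Saxena, Gaur and Aggarwal~\cite{sga} use approximate realizability to avoid Hessians and obtain $\tilde\cO(\epsilon^{-2})$ samples. The second identity in~\eqref{eq:key} is the classical linear dependence of scores in a parameter-redundant model~\cite{cm}.

\subsection{Methods That Use Loss Values}
The stochastic Polyak method can be viewed as solving equations that set each sample loss to its value at the optimum~\cite{gdr}. Gower et al.~\cite{teacher} estimate those values with a teacher model, and our anchor plays a similar role. Following a solution path by Newton-type corrections is the basic idea of numerical continuation~\cite{ag}. Dong et al.~\cite{dong} take a Newton step before evaluating a hypergradient. What we add is that a single anchor serves the whole solution path, without accumulation of error, and that this gives the optimal rate.

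\section{Anchored Natural Hypergradient Descent Algorithm}\label{sec:alg}
Write $z=(v,\theta)$, $s(z)=\nabla_\theta l(z,\cdot)$ and $h(z)=\nabla_vl(z,\cdot)$. We often suppress the argument $\xi$. For a batch $S$ of $m$ points, $\E_S$ denotes the average over $S$, and
\[
\|\phi\|_S:=(\E_S\|\phi\|^2)^{1/2},\qquad \hat I_S(z):=\E_S[s(z)s(z)^\top].
\]
The constants $\mu$ and $L$ below are the strong convexity and smoothness constants of $l$. Algorithm~\ref{alg} has four components.

\paragraph{Anchor:} We compute an approximate maximum likelihood estimate $\bar\theta$ at $v_1$ by projected gradient descent on samples of growing size (Appendix~\ref{app:anchor}). The point $\bar z=(v_1,\bar\theta)$ is never updated.

\paragraph{Probe batches:} All later samples, called \emph{probes}, are i.i.d.\ from a distribution $\pi$. We allow $\pi=q$ (\emph{data probes}) and $\pi=p(\cdot;\bar z)$ (\emph{simulated probes}). To obtain an \emph{accepted batch at $z$}, we draw batches until one satisfies
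\begin{equation}\label{eq:test}
\hat I_S(z)\succeq\tfrac\mu4\Id\qquad\text{and}\qquad\|s(\bar z)\|_S^2\le32Ld .
\end{equation}
This test makes a union bound over iterations unnecessary.

\paragraph{Correction of the inner variable:} With a new accepted batch at $z=(v,\theta)$, we take one Gauss--Newton step towards the anchor's losses:
\begin{equation}\label{eq:correct}
\textsc{Correct}(v,\theta):=\argmin_{\vartheta\in\Theta}\big\|l(z)-l(\bar z)+\ip{s(z)}{\vartheta-\theta}\big\|_S^2 .
\end{equation}
This is the projection onto $\Theta$, in the norm of $\hat I_S(z)$, of $\theta-\hat I_S(z)^{-1}\E_S[(l(z)-l(\bar z))s(z)]$.

\paragraph{Approximation of the hypergradient:} With a new accepted batch at $z=(v,\theta)$, we regress $h$ on $s$:
\begin{equation}\label{eq:grad}
\hat J:=-\hat I_S(z)^{-1}\E_S[s(z)h(z)^\top],\qquad \textsc{Grad}(v,\theta):=\nabla_vf(z)+\hat J^\top\nabla_\theta f(z).
\end{equation}

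\begin{algorithm}[ht]
\caption{Anchored Natural Hypergradient Descent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $v_1$, $\theta_0$, accuracy $\tau$, confidence $\delta$, batch size $m$, stepsize $\alpha$, spacing $\gamma$, $K$
\STATE Compute the anchor $\bar\theta$ with accuracy $\tau$ and failure probability $\delta/3$; set $\theta\leftarrow\bar\theta$
\FOR{$k=1,\dots,K$}
\STATE $\theta\leftarrow\textsc{Correct}(v_k,\theta)$, then $g_k\leftarrow\textsc{Grad}(v_k,\theta)$
\STATE $v_{k+1}\leftarrow v_k-\alpha g_k$ and $N_k\leftarrow\lceil\alpha\|g_k\|/\gamma\rceil$
\STATE For $j=1,\dots,N_k-1$ (long steps only): $\theta\leftarrow\textsc{Correct}\big(v_k-\frac{j}{N_k}\alpha g_k,\ \theta\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Practical Considerations.}
(1) \textit{Cost:} Each probe is evaluated at $z$ and at $\bar z$. The matrix $\hat J$ need not be formed, since $\hat J^\top\nabla_\theta f$ is a weighted sum of the $m$ vectors $h$.
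(2) \textit{Supervised models:} Only differences and gradients of $l$ occur. For a conditional likelihood, the unknown law of the covariates therefore cancels, and data probes apply unchanged.

\section{Convergence Analysis}
Let $\Theta$ be closed and convex, and put $\mathcal Z=\R^{d_1}\times\Theta$, $z^*(v)=(v,\theta^*(v))$ and $s_v^*=s(z^*(v))$. We are given $\theta_0\in\Theta$ and a bound $R_0\ge\|\theta_0-\theta^*(v_1)\|$.

\begin{assumption}\label{a:l}
For $z\in\mathcal Z$, $e^{-l(z,\cdot)}$ is a probability density with respect to a fixed measure, and $l(z,\cdot)$ and $\nabla l(z,\cdot)$ are $q$-integrable. For each $\xi$, $l(\cdot,\xi)$ is $C^2$, with $\|\nabla^2l\|\le L$ and $\nabla^2_{\theta\theta}l\succeq\mu\Id$ on $\mathcal Z$.
\end{assumption}
\begin{assumption}\label{a:f}
On $\mathcal Z$, $\nabla f$ is $L_f$-Lipschitz and $\|\nabla_\theta f\|\le D$. Also $\Phi(v_1)-\inf\Phi\le\Delta$.
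\end{assumption}
\begin{assumption}\label{a:spec}
For every $v$, $\theta^*(v)$ is interior to $\Theta$ and $p(\cdot;z^*(v))=q$.
\end{assumption}
\begin{assumption}\label{a:tail}
There is $\sigma\ge\sqrt L$ with $\E_q\exp(|\ip{u}{s_v^*}|/\sigma)\le4$ for all $v$ and all unit vectors $u$.
\end{assumption}

Assumptions~\ref{a:l}--\ref{a:spec} are made in~\cite{kong}, with $\Theta$ a ball. Interiority is implicit there, because the unconstrained optimality condition is differentiated. That paper further requires Lipschitz second derivatives of $\ell$, which we drop. It also requires $\|\nabla_\theta l-\nabla_\theta\ell\|\le C_1$, and asks whether light tails would suffice. Assumption~\ref{a:tail} is such a condition, and it often holds automatically.

\begin{proposition}\label{prop:tail}
Under Assumptions~\ref{a:l} and~\ref{a:spec}, Assumption~\ref{a:tail} holds
(i) with $\sigma=\max\{\sqrt L,C_1\}$ if the gradient noise is bounded by $C_1$;
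(ii) with $\sigma=\max\{\sqrt L,1/\varrho\}$ if $\Theta$ contains the ball of radius $\varrho$ about every $\theta^*(v)$.
In particular, it holds with $\sigma=\sqrt L$ when $\Theta=\R^d$.
\end{proposition}

We write $I_v=\E_q[s_v^*s_v^{*\top}]$ for the FIM and $\|u\|_v=(u^\top I_vu)^{1/2}$ for its norm. The letters $C,c$ denote positive absolute constants that may change from line to line. Define
\begin{equation}\label{eq:const}
\kappa=\frac L\mu,\qquad\chi=\frac{\sigma^2}{\mu}\ge\kappa,\qquad G=D+\frac{L_f}{\sqrt L},\qquad L_\Phi=3\kappa\sqrt L\,G,\qquad\beta=\frac1{16\kappa^2d}.
\end{equation}
Throughout, the algorithm is run with
\begin{equation}\label{eq:param}
m=\Big\lceil(160\chi)^2\Big(d+2\log\frac2\beta\Big)\Big\rceil,\qquad0<\tau\le\tau_0:=\frac{c_0}{m\kappa^2d},\qquad\alpha=\frac1{L_\Phi},\qquad\gamma=\frac12\sqrt{\frac\tau{\kappa L}},
\end{equation}
where $c_0$ is a small absolute constant. We call the anchor \emph{accurate} if $\|\bar\theta-\theta^*(v_1)\|_{v_1}\le\tau$.

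\subsection{Analysis for Hypergradient Approximation Bound}
\subsubsection{Hypergradient Approximation Bound}
\begin{theorem}\label{thm:approx}
Let Assumptions~\ref{a:l}--\ref{a:tail} hold. Fix an accurate anchor and a point $(v,\theta)\in\mathcal Z$ with
\begin{equation}\label{eq:near}
L\|\theta-\theta^*(v)\|^2\le\tau .
\end{equation}
Let $\theta^+=\textsc{Correct}(v,\theta)$ and $g=\textsc{Grad}(v,\theta^+)$, with either kind of probe. Then:
\begin{enumerate}
\item[(i)] each batch drawn is accepted with conditional probability at least $1/2$;
\item[(ii)] almost surely, $L\|\theta^+-\theta^*(v)\|^2\le\tau/4$ and $\|g-\nabla\Phi(v)\|^2\le C\kappa^4d\,G^2\tau^2$;
\item[(iii)] $\E\|g-\nabla\Phi(v)\|^2\le C\kappa^2G^2\tau^2$.
\end{enumerate}
\end{theorem}
The analysis of NHGD uses about $\tau^{-2}$ new samples at each $v$ to obtain an error of order $\tau$. Here the expected number is at most $4m$, for every $\tau\le\tau_0$.

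\subsubsection{Proof Sketch of Theorem~\ref{thm:approx}}
\paragraph{Step 1: A coarse EFIM is enough.} We only use $\hat I_S\succeq I_v/4$, which a batch of constant size provides.

\paragraph{Step 2: The correction inherits the anchor's accuracy.} By~\eqref{eq:key}, the residual of~\eqref{eq:correct} at $\theta^*(v)$ consists of the anchor's error and a Taylor remainder. Both have size $\cO(\tau)$.

\paragraph{Step 3: The Jacobian regression has a small residual.} The residual $h+J_v^\top s$ vanishes at $\theta^*(v)$, so it is $\cO(\tau)$ at $\theta^+$. Convexity of the sample losses gives the sharp power of $\kappa$. The full proof is in Appendix~\ref{app:approx}.

\subsection{Analysis for ANHGD Convergence Rate}
\subsubsection{Convergence Rate}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:l}--\ref{a:tail} hold. Let $\delta\in(0,1/2]$ and $K\ge\kappa^2d\log(3/\delta)$, and put $T:=(d+\log(3/\delta))/\tau^2$. The anchor of Algorithm~\ref{alg} uses at most $CT$ data points. With probability at least $1-\delta$,
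\begin{equation}\label{eq:rate}
\frac1K\sum_{k=1}^K\|\nabla\Phi(v_k)\|^2\le\frac{2L_\Phi\Delta}{K}+C\kappa^2G^2\,\frac{d+\log(3/\delta)}{T},
\end{equation}
and at most $Cm\big(K+\sqrt L\Delta/(G\tau)\big)$ probes are drawn.

In particular, let $\epsilon\le(\kappa G\tau_0)^2$, and take $\tau=c\sqrt\epsilon/(\kappa G)$ and $K=\lceil4L_\Phi\Delta/\epsilon+\kappa^2d\log(3/\delta)\rceil$. On the same event, the left side of~\eqref{eq:rate} is at most $\epsilon$, and the total number of samples from $q$ is at most
\begin{align}
&C\,\frac{\kappa^2G^2(d+\log(1/\delta))+mL_\Phi\Delta}{\epsilon}&&\text{with data probes,}\label{eq:data}\\
&C\,\frac{\kappa^2G^2(d+\log(1/\delta))}{\epsilon}&&\text{with simulated probes.}\label{eq:sim}
\end{align}
In both cases $l$, $\nabla l$ and $\nabla f$ are evaluated $\cO(\epsilon^{-1}\log(1/\delta))$ times, with a constant independent of $\epsilon$, $\delta$ and $d_1$.
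\end{theorem}
Thus $\cO(K+T)$ samples give the guarantee~\eqref{eq:old}, without its factor $\log(KT)$. Aborting the run when it exceeds the stated budget makes the budget deterministic.

\begin{remark}[Returning one point]
The post-selection of Ghadimi and Lan~\cite{gl} turns the average into a single point. Draw $n_1=\lceil\log_2(1/\delta)\rceil$ indices $k$ independently and uniformly. For each, repeat line~4 from its stored input $\lceil8\log(n_1/\delta)\rceil$ times, and record the median of $\|g\|$. Return the candidate with the smallest median. Suppose the run succeeded. By Markov's inequality, some candidate has $\|\nabla\Phi\|^2\le2\epsilon$, except with probability $\delta$. By Theorem~\ref{thm:approx}(iii), each repetition has error at most $2\sqrt\epsilon$ with probability at least $3/4$. By Hoeffding's inequality, all medians have that accuracy, except with probability $\delta$. The output is therefore $36\epsilon$-stationary with probability $1-3\delta$. The extra cost is $\cO(\log^2(1/\delta))$ accepted batches.
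\end{remark}

\subsubsection{Proof Sketch of Theorem~\ref{thm:main}}
\paragraph{Step 1: Accuracy of the anchor.} We use a finite-sample bound for maximum likelihood in the Fisher norm. Bounds of this type are known under other regularity conditions~\cite{spok,ob}. Appendix~\ref{app:anchor} proves the version we need.

\begin{lemma}\label{lem:anchor}
Let Assumptions~\ref{a:l}, \ref{a:spec} and~\ref{a:tail} hold, and let $\tau\le\tau_0$ and $\delta\in(0,1)$. From $n\le C(d+\log(1/\delta))/\tau^2$ data points one can compute an anchor that is accurate with probability at least $1-\delta$. This takes at most $Cn\kappa\log(\chi(2+\sqrt\mu R_0))$ gradient evaluations.
\end{lemma}

\paragraph{Step 2: Tracking.} Theorem~\ref{thm:approx}(ii) and the spacing $\gamma$ preserve~\eqref{eq:near} almost surely throughout the run.

\paragraph{Step 3: Descent and counting.} The squared hypergradient errors are bounded and have small conditional means, so their sum concentrates. The descent inequality then gives~\eqref{eq:rate}. It also bounds the length of the path, and hence the number of extra corrections. The full proof is in Appendix~\ref{app:main}.

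\subsection{Analysis for the Lower Bound}
\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0,c>0$ with the following property. Fix $d_1\ge1$, $d\ge2$ and $\mu,L,L_f,D,\Delta>0$ with $L/\mu\ge\kappa_0$. There are a ball $\Theta$, a model $p$, an outer objective $f$, a family $\mathcal Q$ of data distributions and $\epsilon_1>0$ such that:
\begin{enumerate}
\item[(i)] Assumptions~\ref{a:l}--\ref{a:tail} hold for every $q\in\mathcal Q$, with uniformly bounded gradient noise and uniformly Lipschitz $\nabla^2\ell$.
\item[(ii)] Let $\epsilon\le\epsilon_1$ and $\delta\le1/8$. Suppose a procedure knows $p$ and $f$, sees $n$ i.i.d.\ samples from $q$, and outputs a finite list of points. If, for every $q\in\mathcal Q$, the average of $\|\nabla\Phi\|^2$ over the list is at most $\epsilon$ with probability at least $1-\delta$, then
\[
n\ge c\,\frac{\kappa^2G^2\big(\min\{d_1,d\}+\log(1/\delta)\big)}{\epsilon}.
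\]
\end{enumerate}
\end{theorem}
Hence~\eqref{eq:data} is optimal in $\epsilon$ and $\delta$, even under the additional assumptions of~\cite{kong}. For $d_1\ge d$, the bound~\eqref{eq:sim} is optimal up to an absolute constant. In this comparison $\sigma$ and $R_0$ must be large enough to include the hard instances; neither appears in~\eqref{eq:sim}.

The proof, in Appendix~\ref{app:lower}, builds two exponential families in which a stationary point reveals the unknown parameter. In the first, the parameter shifts $\theta^*(v)$, which gives the term $L_f/\sqrt L$ in $G$. In the second, it changes $J_v$, which gives the term $D$.

\section{Conclusion}
With a well-specified inner model, the statistical cost of bilevel optimization is that of one maximum likelihood fit. This lowers the sample complexity from $\tilde\cO(\epsilon^{-2})$ to the optimal $\Theta(\epsilon^{-1}\log(1/\delta))$.

Our results are theoretical, and they rely on exact specification at every $v$. This is the same hypothesis as in the theorem we improve, but it is a strong one, and we prove nothing for misspecified models. We also do not claim that the coefficient $mL_\Phi\Delta$ in~\eqref{eq:data} or the threshold $\tau_0$ is best possible.

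\begin{thebibliography}{99}\small
\bibitem{ag} E. Allgower and K. Georg. \emph{Numerical Continuation Methods}. Springer, 1990.
\bibitem{amari} S. Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 1998.
\bibitem{amigo} M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. ICLR, 2022.
\bibitem{beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{cm} E. Catchpole and B. Morgan. Detecting parameter redundancy. \emph{Biometrika}, 1997.
\bibitem{spaba} T. Chu, D. Xu, W. Yao and J. Zhang. SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. ICML, 2024.
\bibitem{soba} M. Dagr\'eou, P. Ablin, S. Vaiter and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
\bibitem{dong} Y. Dong, J. Yang, W. Yao and J. Zhang. Efficient curvature-aware hypergradient approximation for bilevel optimization. arXiv:2505.02101.
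\bibitem{gl} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 2013.
\bibitem{gw} S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.
\bibitem{gkv} T. Giovannelli, G. Kent and L. N. Vicente. Inexact bilevel stochastic gradient methods for constrained and unconstrained lower-level problems. arXiv:2110.00604.
\bibitem{gdr} R. Gower, A. Defazio and M. Rabbat. Stochastic Polyak stepsize with a moving target. arXiv:2106.11851.
\bibitem{teacher} R. Gower et al. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898.
\bibitem{gu} Z. Gu, Q. Wu and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
\bibitem{ji} K. Ji, J. Yang and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. ICML, 2021.
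\bibitem{sustain} P. Khanduri, S. Zeng, M. Hong, H.-T. Wai, Z. Wang and Z. Yang. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. NeurIPS, 2021.
\bibitem{kong} D. Kong, Z. Chen, S. Zhang and S. Mou. Natural hypergradient descent: Algorithm design, convergence analysis, and parallel implementation. arXiv:2602.10905.
\bibitem{kfac} D. Liao, F. Dangel and Y. Yu. Efficient bilevel optimization with KFAC-based hypergradients. arXiv:2603.29108.
\bibitem{martens} J. Martens. New insights and perspectives on the natural gradient method. \emph{JMLR}, 2020.
\bibitem{oliv} R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903; journal version in \emph{Probab. Theory Related Fields}, 2016.
\bibitem{ob} D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. \emph{Electron. J. Statist.}, 2021.
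\bibitem{pan} L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
\bibitem{sga} N. Saxena, M. Gaur and V. Aggarwal. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849.
\bibitem{spok} V. Spokoiny. Parametric estimation. Finite sample theory. \emph{Ann. Statist.}, 2012.
\bibitem{tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vrbo} J. Yang, K. Ji and Y. Liang. Provably faster algorithms for bilevel optimization. NeurIPS, 2021.
\bibitem{fde} Y. Yang, P. Xiao and K. Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. NeurIPS, 2023.
\end{thebibliography}

\appendix
\section{Auxiliary Lemmas}
Since $\nabla^2l$ is bounded, dominated convergence shows that $\ell$ is $C^2$ and may be differentiated twice under the expectation. Interiority gives $\E_qs_v^*=\nabla_\theta\ell(z^*(v))=0$. By the implicit function theorem, $\theta^*$ is $C^1$.

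Outside one null set of $\xi$, the first identity in~\eqref{eq:key} holds for all rational $v$, and hence by continuity for all $v$. Differentiating it gives the second. All model densities are positive, so this set is also null for $\pi$, and we discard it.

Put $\tau_1=c_1\chi^{-3/2}$, where $c_1\le1/2$ is a small absolute constant. We choose $c_0$ after $c_1$. Since $m\ge\chi^2$, we can choose it so that every $\tau\le\tau_0$ satisfies
\begin{equation}\label{eq:small}
m\tau\le\beta,\qquad784\kappa^2d\,\tau\le\tfrac14,\qquad28\sqrt{\kappa d}\,\tau\le\tau_1 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
In case (i), $\|s_v^*\|\le C_1$, and the claim follows. In case (ii), let $\|u\|=1/\sigma$. Normalization and smoothness give
\[
1=\E_q\,e^{-l(v,\theta^*(v)\pm u)+l(z^*(v))}\ge e^{-L\|u\|^2/2}\,\E_q\,e^{\mp\ip{s_v^*}{u}}.
\]
Hence $\E_qe^{|\ip{s_v^*}{u}|}\le2e^{1/2}<4$.
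\end{proof}

\begin{lemma}\label{lem:fisher}
We have $I_v=\nabla^2_{\theta\theta}\ell(z^*(v))$, and so $\mu\Id\preceq I_v\preceq L\,\Id$. If $z=(v,\theta^*(v)+u)\in\mathcal Z$ and $\sqrt\mu\|u\|\le\tau_1$, then
\[
\tfrac12\|u\|_v^2\le\ip{\nabla_\theta\ell(z)}{u}\le2\|u\|_v^2,\qquad\tfrac14\|u\|_v^2\le\ell(z)-\ell(z^*(v))\le\|u\|_v^2 .
\]
\end{lemma}
\begin{proof}
Let $u\ne0$, $a=\sigma\|u\|\le1/2$ and $Y=|\ip{s_v^*}{u}|/a$, so that $\E_qe^Y\le4$. For $t\in[0,1]$ put $\phi(t)=l(v,\theta^*(v)+tu)-l(z^*(v))$. As $L\|u\|^2\le a^2$, both $\phi'(t)$ and $\phi(1)$ are within $a^2$ of $\ip{s_v^*}{u}$. Also $|\phi(t)|,|\phi'(t)|\le a(Y+1)$.

Normalization gives $\E_qe^{-\phi(t)}=1$ for all $t$. The derivative of the integrand is dominated by $(Y+1)e^{(Y+1)/2}$, so $\E_q[\phi'(1)e^{-\phi(1)}]=0$. Therefore
\[
\ip{\nabla_\theta\ell(z)}{u}=\E_q\phi'(1)=\E_q\big[\phi'(1)(1-e^{-\phi(1)})\big].
\]
Using $|1-e^{-x}-x|\le x^2e^{|x|}$, we get
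\[
\big|\ip{\nabla_\theta\ell(z)}{u}-\|u\|_v^2\big|\le a^3\,\E_q\big[(Y+1)^3e^{(Y+1)/2}+2(Y+1)\big]\le C\sigma^3\|u\|^3 .
\]
Letting $u\to0$ along rays proves the Fisher identity. The right side is then at most $C\chi^{3/2}\sqrt\mu\|u\|\,\|u\|_v^2$, which is at most $\frac12\|u\|_v^2$ for small $c_1$. This proves the first pair of inequalities. Integrating them along the segment from $0$ to $u$ proves the second pair.
\end{proof}

\begin{lemma}\label{lem:smooth}
For all $v$, $1+\|J_v\|^2\le\kappa$ and $J_v^\top I_vJ_v\preceq L\,\Id$. Moreover, $\nabla\Phi$ is $L_\Phi$-Lipschitz.
\end{lemma}
\begin{proof}
Taking expectations in~\eqref{eq:key} shows that the full gradient $\nabla\ell(z^*(v))$ vanishes for all $v$. Differentiating this in $v$ gives
\[
\nabla^2\ell(z^*(v))=P^\top I_vP,\qquad P=[-J_v,\ \Id].
\]
This matrix has norm at most $L$, its upper left block is $J_v^\top I_vJ_v$, and $\|P\|^2=1+\|J_v\|^2$. The first two claims follow. In particular, $z^*$ is $\sqrt\kappa$-Lipschitz.

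Let $x,y\in\R^{d_1}$ be unit vectors and $v'=v+ty$. Applying~\eqref{eq:key} at $v$ and at $v'$ gives
\[
\ip{(J_{v'}-J_v)x}{s_{v'}^*}=-\big\langle(x,J_vx),\ \nabla l(z^*(v'))-\nabla l(z^*(v))\big\rangle .
\]
The $L^2(q)$ norm of the left side is at least $\sqrt\mu\|(J_{v'}-J_v)x\|$. Let $M=\nabla^2l(z^*(v),\xi)$. As $t\downarrow0$, the right side divided by $-t$ converges boundedly to
\[
(x,0)^\top M(y,J_vy)+(0,J_vx)^\top M(y,0)+(J_vx)^\top M_{\theta\theta}J_vy .
\]
Each of the first two terms is at most $L\sqrt\kappa$ in absolute value. Since $0\preceq M_{\theta\theta}\preceq L\,\Id$, the square of the third is at most $\kappa L\,(J_vy)^\top M_{\theta\theta}J_vy$, whose mean is at most $\kappa L^2$. Thus
\[
\limsup_{t\downarrow0}\frac{\|(J_{v+ty}-J_v)x\|}{t}\le\frac{3L\sqrt\kappa}{\sqrt\mu}=3\kappa\sqrt L .
\]
This holds at every $v$, and $J_v$ is continuous, so $J_v$ is $3\kappa\sqrt L$-Lipschitz. By~\eqref{eq:hyper}, $\nabla\Phi(v)=[\Id,\ J_v^\top]\nabla f(z^*(v))$ has Lipschitz constant at most $\kappa L_f+3\kappa\sqrt LD\le L_\Phi$.
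\end{proof}

\begin{lemma}[{Oliveira~\cite[Theorem 3.1 of the arXiv version]{oliv}}]\label{lem:oliv}
Let $X_1,\dots,X_m\in\R^d$ be i.i.d.\ with finite fourth moments, and let $\Sigma=\E X_1X_1^\top$. Suppose that $\mathsf h>1$ and $(\E\ip{u}{X_1}^4)^{1/2}\le\mathsf h\,u^\top\Sigma u$ for all $u$. For $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\frac1m\sum_{i=1}^mX_iX_i^\top\succeq\Big(1-7\mathsf h\sqrt{\frac{d+2\log(2/\beta)}{m}}\Big)\Sigma .
\]
\end{lemma}

\section{Proofs for the Inner-level Analysis}
\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}
In this subsection $v=v_1$ and $\theta^*=\theta^*(v)$. Let $\ell_n$ be the average of $l(v,\cdot,\xi_i)$ over $n$ samples from $q$.

\medskip\noindent\emph{Claim.} Let $0<r\le\tau_1$, $\delta'\in(0,1)$ and $n\ge C(d+\log(1/\delta'))/r^2$. With probability at least $1-\delta'$, every $\theta\in\Theta$ with $\ell_n(\theta)\le\min_\Theta\ell_n+r^2/16$ satisfies $\|\theta-\theta^*\|_v\le r$.

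\medskip
To prove it, let $U=\{u:\|u\|_v=r,\ \theta^*+u\in\Theta\}$, and write
\[
l(v,\theta^*+u,\xi)-l(v,\theta^*,\xi)=\ip{s_v^*(\xi)}{u}+B(u,\xi).
\]

\textbf{Step 1: The linear term.} For $\|w\|_v=1$, the variable $Z=\ip{w}{s_v^*}$ has mean $0$ and variance $1$, and $\E e^{|Z|/\sqrt\chi}\le4$. For $0\le\lambda\le\tau_1$ and small $c_1$, Taylor's formula gives
\[
\E e^{\lambda Z}\le1+\lambda^2/2+C\lambda^3\chi^{3/2}\le e^{\lambda^2}.
\]
By Chernoff's bound with $\lambda=r/128$, the sample mean of $Z$ exceeds $r/64$ with probability at most $\exp(-nr^2/2^{14})$. Take a union bound over a $\frac12$-net of the unit sphere of $\|\cdot\|_v$ with at most $5^d$ points. With probability at least $1-\delta'/2$, the sample mean of $\ip{s_v^*}{u}$ is then at least $-r^2/32$ for all $u\in U$.

\textbf{Step 2: The remainder.} On $U$ we have $0\le B\le\kappa r^2/2$, and $\E_qB\ge r^2/4$ by Lemma~\ref{lem:fisher}. Since $\|\nabla_uB\|\le L\|u\|$, the function $B(\cdot,\xi)$ is $\kappa r$-Lipschitz for $\|\cdot\|_v$ on the convex hull of $U$. Take an $r/(16\kappa)$-net of $U$ with at most $(33\kappa)^d$ points. By Hoeffding's inequality, the sample mean of $B$ at a given net point falls below $3r^2/16$ with probability at most $\exp(-n/(32\kappa^2))$. Because $r^{-2}\ge\kappa^3$, the union bound costs at most $\delta'/2$. Outside that event, the sample mean of $B$ is at least $r^2/8$ on all of $U$.

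Together, the two steps give $\ell_n(\theta^*+u)>\ell_n(\theta^*)+r^2/16$ on $U$. The convex set $\{\theta\in\Theta:\ell_n(\theta)\le\ell_n(\theta^*)+r^2/16\}$ contains $\theta^*$ and misses $\theta^*+U$. It therefore lies in $\{\|\theta-\theta^*\|_v<r\}$, which proves the claim.

\textbf{Step 3: Computation.} Let $r_j=2^j\tau$, and let $j_0\ge0$ be the largest index with $r_j\le\tau_1$. We run stages $j=j_0,\dots,0$. Stage $j$ draws the number of samples required by the claim for $r=r_j$ and $\delta'=2^{-j-1}\delta$. It then takes $N$ projected gradient steps on their average loss, with stepsize $1/L$. The first stage starts at $\theta_0$, and each later stage starts at the previous output. The last output is $\bar\theta$.

The total sample size is at most $C\sum_j4^{-j}(d+j+\log(1/\delta))/\tau^2\le C(d+\log(1/\delta))/\tau^2$. With probability at least $1-\delta$, the claim holds at all stages; assume that it does.

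If projected gradient descent starts at distance $\varrho$ from the minimizer, its objective gap after $N\ge1$ steps is at most $\frac L2(1-1/\kappa)^N\varrho^2$~\cite[Theorem 10.29]{beck}. At the first stage, $r_j>\tau_1/2$, so
\[
\varrho\le R_0+r_j/\sqrt\mu\le(1+2\sqrt\mu R_0/\tau_1)\,r_j/\sqrt\mu .
\]
At a later stage, $\varrho\le3r_j/\sqrt\mu$, provided the previous stage reached accuracy $r_{j+1}$. Hence $N=\lceil C\kappa\log(\chi(2+\sqrt\mu R_0))\rceil$ makes the gap at most $r_j^2/16$. By induction, stage $j$ reaches accuracy $r_j$ for every $j$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
Put $\bar u=\bar\theta-\theta^*(v_1)$. Then $\|\bar u\|_{v_1}\le\tau$ and $\|\bar u\|\le\tau/\sqrt\mu$.

\textbf{Step 1: Accepted batches.} Let $z=(v,\theta)$ satisfy~\eqref{eq:near}, and first let $S\sim q^{\otimes m}$. Assumption~\ref{a:tail} gives $\E_q\ip{u}{s_v^*}^4\le96\sigma^4\|u\|^4$, so Lemma~\ref{lem:oliv} applies with $\mathsf h=10\chi$. With probability at least $1-\beta$, we get $\hat I_S(z^*(v))\succeq\frac9{16}I_v$. Since $\|s(z)-s_v^*\|\le\sqrt{L\tau}$, on this event
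\[
\|\ip{u}{s(z)}\|_S\ge\big(\tfrac34-\sqrt{\kappa\tau}\big)\|u\|_v\ge\tfrac12\|u\|_v\quad\text{for all }u.
\]
Thus the event $\mathcal B=\{\hat I_S(z)\not\succeq I_v/4\}$ has $q^{\otimes m}$-probability at most $\beta$. Outside $\mathcal B$, the first test in~\eqref{eq:test} is passed. Next,
\[
\E_q\|s(\bar z)\|^2\le2\operatorname{tr}I_{v_1}+2L^2\|\bar u\|^2\le4Ld,
\]
so the second test fails with probability at most $1/8$.

By Lemma~\ref{lem:fisher}, $\mathrm{KL}(q\,\|\,p(\cdot;\bar z))=\ell(\bar z)-\ell(z^*(v_1))\le\tau^2$. Pinsker's inequality and~\eqref{eq:small} give $\mathrm{TV}(\pi^{\otimes m},q^{\otimes m})\le m\tau\le\beta$ for both kinds of probe. The acceptance probability is therefore at least $1-2\beta-1/8\ge1/2$.

An accepted batch has law $\pi^{\otimes m}$ conditioned on~\eqref{eq:test}. Consequently, if a function $F\ge0$ of the batch is at most $b$ whenever~\eqref{eq:test} holds, then an accepted batch $S$ satisfies
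\begin{equation}\label{eq:transfer}
\E F(S)\le2\,\E_{q^{\otimes m}}F+2\beta b .
\end{equation}
In particular, an accepted batch lies in $\mathcal B$ with probability at most $4\beta$.

\textbf{Step 2: The correction.} By~\eqref{eq:key}, $l(z^*(v))=l(z^*(v_1))$. Hence the function inside the norm in~\eqref{eq:correct} equals $\ip{s(z)}{\vartheta-\theta^*(v)}-w$, where $w=w_1+w_2$ and
\[
w_1=l(\bar z)-l(z^*(v_1)),\qquad w_2=l(z^*(v))-l(z)-\ip{s(z)}{\theta^*(v)-\theta}.
\]
By~\eqref{eq:near}, $|w_2|\le\tau/2$. Expanding $w_1$ at either endpoint leaves a remainder of at most $L\|\bar u\|^2/2\le\tau/2$. So
\[
|w|\le|\ip{s(\bar z)}{\bar u}|+\tau\qquad\text{and}\qquad|w|\le|\ip{s^*_{v_1}}{\bar u}|+\tau .
\]
The first bound and~\eqref{eq:test} give $\|w\|_S\le7\sqrt{\kappa d}\,\tau$ for every accepted batch. The second gives $\E_qw^2\le4\tau^2$. By~\eqref{eq:transfer}, $\E\|w\|_S^2\le C\tau^2$.

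Let $u^+=\theta^+-\theta^*(v)$. Since $\theta^*(v)$ is feasible in~\eqref{eq:correct}, we have $\|\ip{s(z)}{u^+}-w\|_S\le\|w\|_S$. Hence $\|\ip{s(z)}{u^+}\|_S\le2\|w\|_S$. The first test in~\eqref{eq:test} and~\eqref{eq:small} now give, almost surely,
\begin{equation}\label{eq:sure}
\sqrt\mu\|u^+\|\le28\sqrt{\kappa d}\,\tau\le\tau_1,\qquad L\|u^+\|^2\le784\kappa^2d\,\tau^2\le\tau/4 .
\end{equation}
Outside $\mathcal B$ we have $\|u^+\|_v^2\le16\|w\|_S^2$. On $\mathcal B$ we use $\|u^+\|_v^2\le L\|u^+\|^2$. Therefore
\begin{equation}\label{eq:mean}
\E\|u^+\|_v^2\le16\,\E\|w\|_S^2+4\beta\cdot784\kappa^2d\,\tau^2\le C\tau^2 .
\end{equation}

\textbf{Step 3: The Jacobian.} Condition on $z^+=(v,\theta^+)$. It satisfies~\eqref{eq:near}, so Step~1 applies to the batch $S'$ used by \textsc{Grad}. This completes the proof of (i). By~\eqref{eq:key},
\[
\rho:=h(z^+)+J_v^\top s(z^+)=[\Id,\ J_v^\top]\big(\nabla l(z^+)-\nabla l(z^*(v))\big).
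\]
Definition~\eqref{eq:grad} gives $\hat I(\hat J-J_v)=-\E_{S'}[s(z^+)\rho^\top]$, where $\hat I=\hat I_{S'}(z^+)$. For a unit vector $x$ and $y=(\hat J-J_v)x$, the Cauchy--Schwarz inequality yields $y^\top\hat Iy\le(y^\top\hat Iy)^{1/2}\|\rho\|_{S'}$. Hence
\begin{equation}\label{eq:J}
\|\hat J-J_v\|^2\le\frac4\mu\|\rho\|_{S'}^2 .
\end{equation}
By Lemma~\ref{lem:smooth} and~\eqref{eq:sure}, $\|\rho\|^2\le\kappa L^2\|u^+\|^2\le b:=784\kappa^3Ld\,\tau^2$ for every $\xi$. Thus $\|\hat J-J_v\|^2\le C\kappa^4d\,\tau^2$ almost surely.

For the mean, write $s(z^+)-s_v^*=\bar Mu^+$, where $\bar M$ is the average of $\nabla^2_{\theta\theta}l$ along the segment. Since $0\preceq\bar M\preceq L\,\Id$, we have $\|s(z^+)-s_v^*\|^2\le L\ip{s(z^+)-s_v^*}{u^+}$. Lemma~\ref{lem:fisher} applies by~\eqref{eq:sure}, and it gives
\[
\E_q\|\rho\|^2\le2L^2\|u^+\|^2+2\kappa L\ip{\nabla_\theta\ell(z^+)}{u^+}\le6\kappa L\|u^+\|_v^2 .
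\]
Combining this with~\eqref{eq:transfer}, \eqref{eq:J} and~\eqref{eq:mean}, we get
\[
\E\|\hat J-J_v\|^2\le48\kappa^2\,\E\|u^+\|_v^2+8\beta b/\mu\le C\kappa^2\tau^2 .
\]

\textbf{Step 4: Error aggregation.} We have
\[
g-\nabla\Phi(v)=[\Id,\ J_v^\top]\big(\nabla f(z^+)-\nabla f(z^*(v))\big)+(\hat J-J_v)^\top\nabla_\theta f(z^+).
\]
Its norm is at most $\sqrt\kappa L_f\|u^+\|+D\|\hat J-J_v\|\le G\big(\kappa\sqrt\mu\|u^+\|+\|\hat J-J_v\|\big)$. The almost sure bounds of Steps~2 and~3 give (ii). The mean bounds, with $\sqrt\mu\|u^+\|\le\|u^+\|_v$, give (iii). \qed

\section{Proof of the ANHGD Convergence Rate}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: The anchor.} By Lemma~\ref{lem:anchor}, the anchor uses at most $CT$ samples and is accurate with probability at least $1-\delta/3$. We condition on an accurate anchor.

\textbf{Step 2: Tracking.} The first call to \textsc{Correct} satisfies~\eqref{eq:near}, since $L\|\bar u\|^2\le\kappa\tau^2\le\tau$. Suppose a call at $v$ satisfies~\eqref{eq:near}. The next call is at a point $v'$ with $\|v'-v\|\le\gamma$. By Theorem~\ref{thm:approx}(ii) and Lemma~\ref{lem:smooth},
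\[
\sqrt L\|\theta^+-\theta^*(v')\|\le\tfrac12\sqrt\tau+\sqrt{L\kappa}\,\gamma=\sqrt\tau .
\]
By induction, all calls satisfy~\eqref{eq:near} almost surely.

\textbf{Step 3: Descent.} Let $Y_k=\|g_k-\nabla\Phi(v_k)\|^2$. By Theorem~\ref{thm:approx}, the mean of $Y_k$ given the history before iteration $k$ is at most $a:=C\kappa^2G^2\tau^2$, and $Y_k\le b:=\kappa^2d\,a$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives $\E\exp(\sum_kY_k/b)\le\exp(2Ka/b)$. So, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:Y}
\sum_{k=1}^KY_k\le2Ka+b\log(3/\delta)\le3Ka .
\end{equation}
By Lemma~\ref{lem:smooth} and $\alpha=1/L_\Phi$,
\[
\Phi(v_{k+1})\le\Phi(v_k)-\alpha\ip{\nabla\Phi(v_k)}{g_k}+\frac\alpha2\|g_k\|^2=\Phi(v_k)-\frac\alpha2\|\nabla\Phi(v_k)\|^2+\frac\alpha2Y_k .
\]
Summing gives $\sum_k\|\nabla\Phi(v_k)\|^2\le2L_\Phi\Delta+3Ka$, which is~\eqref{eq:rate}.

\textbf{Step 4: Counting probes.} On the event~\eqref{eq:Y}, $\sum_k\|g_k\|^2\le4L_\Phi\Delta+12Ka$. Iteration $k$ uses at most $2+\alpha\|g_k\|/\gamma\le3+(\alpha/\gamma)^2\|g_k\|^2$ accepted batches. Also $(\alpha/\gamma)^2\le1/(\kappa G^2\tau)$ and $\kappa\tau\le1$. The number of accepted batches is therefore at most the deterministic integer
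\[
N:=\big\lceil C\big(K+\sqrt L\Delta/(G\tau)\big)\big\rceil\ge K .
\]
Extend the sequence of acceptance indicators by fair coins after the run ends. Each indicator has conditional mean at least $1/2$. By the Azuma--Hoeffding inequality, the first $8N$ indicators sum to more than $N$, except with probability $e^{-9N/4}\le\delta/3$. Outside the three failure events, the run thus draws at most $8N$ batches.

\textbf{Step 5: Choice of parameters.} For the stated $\tau$ and $K$, with $c$ small, each term in~\eqref{eq:rate} is at most $\epsilon/2$. Since $\kappa\tau\le1$, we have $\sqrt L\Delta/(G\tau)\le\sqrt L\Delta/(\kappa G\tau^2)\le CL_\Phi\Delta/\epsilon$. Since $m\kappa^2d\le1/\tau$, we have $m\kappa^2d\log(3/\delta)\le T$. So there are at most $C(T+mL_\Phi\Delta/\epsilon)$ probes. This proves~\eqref{eq:data}. Simulated probes use no data, which proves~\eqref{eq:sim}. Finally, each probe needs two evaluations of $(l,\nabla l)$, each iteration needs one of $\nabla f$, and Lemma~\ref{lem:anchor} bounds the cost of the anchor.
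\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: Common setup.} Let $r=\min\{d_1,d-1\}\ge\frac12\min\{d_1,d\}$. The instances depend on only $r$ outer coordinates, so we take $v\in\R^r$, with $v_1=0$. Write $\theta=(x,y)\in\R^r\times\R^{d-r}$. Let $\Theta$ be the ball of radius $R$ about the origin, and put $\lambda=2\sqrt\mu$. Below, $c_2$ is a small absolute constant, and $\kappa_0$ is chosen large after it.

Fix a smooth nondecreasing $\varphi$ with $\varphi(t)=t$ on $[0,\frac12]$ and $\varphi=1$ on $[2,\infty)$. Put $\omega(w)=\varphi(\|w\|)w/\|w\|$ and $\omega(0)=0$. Then $\omega$ is the identity near $0$, and $\|\omega\|\le1$. Its first three derivatives are bounded in operator norm by an absolute constant. Both $\omega(w)$ and $\nabla\omega(w)w$ are nonnegative multiples of $w$.

Both models are exponential families on a bounded subset of $\R^d$. With log-partition function $A$ and natural parameter $\eta(z)$, the loss is $l(z,\xi)=A(\eta(z))-\ip{\eta(z)}{\xi}$, and
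\begin{equation}\label{eq:hess}
\nabla^2l=\nabla\eta^\top\nabla^2A(\eta)\nabla\eta+\sum_i(\partial_iA(\eta)-\xi_i)\nabla^2\eta_i .
\end{equation}
In both, $\eta$ is affine in $\theta$, and $\frac12\Id\preceq\nabla^2A\preceq2\,\Id$ on a ball containing $\eta(\mathcal Z)$. For $b\in\R^r$ with $\|b\|\le R/4$, let $q_b$ have natural parameter $(\lambda b,0)$, and let $\Phi_b$ be the corresponding objective.

\textbf{Step 2: The first instance.} The base measure is the standard Gaussian restricted to $\{\|\xi\|\le W\}$. Then $\nabla^2A(\eta)$ is the covariance of $N(\eta,\Id)$ conditioned on this ball. It tends to $\Id$ as $W\to\infty$, uniformly over $\|\eta\|\le W/2$. Fix $W=W(d)$ so that it lies between $\frac12\Id$ and $2\,\Id$ there. Set
\[
R=\frac W{4\lambda},\qquad a=c_2\sqrt\kappa,\qquad\psi(v)=\frac R2\,\omega\Big(\frac{2av}R\Big),\qquad\eta(z)=\lambda\big(x-\psi(v),\ y\big).
\]
On $\mathcal Z$ we have $\|\eta\|\le W/2$ and $\nabla^2_{\theta\theta}l=\lambda^2\nabla^2A\succeq\mu\Id$. Since $\|\nabla A-\xi\|\le2W$, formula~\eqref{eq:hess} gives
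\[
\|\nabla^2l\|\le C\lambda^2(1+a^2)+CW\lambda a^2/R\le C(\mu+c_2^2L)\le L .
\]
The interior point $\theta^*(v)=(b+\psi(v),0)$ reproduces $q_b$, so it is the inner minimizer.

Let $f=\frac{L_f}2\|v\|^2+F(x)$, where $F$ is the Huber function with $F(0)=0$ and $\nabla F(x)=\min\{L_f,D/\|x\|\}\,x$. Then $\nabla f$ is $L_f$-Lipschitz and $\|\nabla_\theta f\|\le D$. The initial gap is at most $L_f\|b\|^2/2$, and
\[
\nabla\Phi_b(v)=L_fv+\nabla\psi(v)^\top\nabla F(b+\psi(v)).
\]
Because $\ip{\nabla\psi(v)v}{\psi(v)}\ge0$, we have $\ip{\nabla\Phi_b(v)}{v}\ge L_f\|v\|^2-CL_fa\|v\|\|b\|$. So, with $\Gamma=L_fa$ and $\Lambda=L_f(1+a^2)$,
\begin{equation}\label{eq:P}
\begin{aligned}
\|\nabla\Phi_b(v)\|&\ge L_f\|v\|-C\Gamma\|b\|&&\text{for all }v,\\
\nabla\Phi_b(v)&=\Lambda v+\Gamma b&&\text{for $(v,b)$ near }(0,0).
\end{aligned}
\end{equation}
Here $\Gamma^2/\mu=c_2^2\kappa^2L_f^2/L$.

\textbf{Step 3: The second instance.} The base measure is counting measure on $\{-1,1\}^d$. Then $\nabla^2A=\mathrm{diag}(\cosh^{-2}\eta_i)$, which lies between $\frac12\Id$ and $\Id$ for $\|\eta\|\le1/2$. With $e_1$ the first basis vector of $\R^{d-r}$, set
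\[
R=\frac\lambda{c_2L},\qquad\psi(v)=\frac14\,\omega\Big(\frac vR\Big),\qquad\eta(z)=\lambda\big(x,\ y-\ip{\psi(v)}{x}e_1\big).
\]
On $\mathcal Z$, $\|\eta\|\le\frac54\lambda R=5/(c_2\kappa)\le1/2$. The singular values of $\nabla_\theta\eta$ are at least $3\lambda/4$, so $\nabla^2_{\theta\theta}l\succeq\frac98\mu\Id$. Also $\|\nabla\eta\|\le C\lambda$. Only $\eta_{r+1}$ is nonlinear. It satisfies $\|\nabla^2\eta_{r+1}\|\le C\lambda/R$, and its coefficient in~\eqref{eq:hess} is at most $2$ in absolute value. Hence $\|\nabla^2l\|\le C(\mu+c_2L)\le L$. The interior point $\theta^*(v)=(b,\ip{\psi(v)}{b}e_1)$ reproduces $q_b$.

Let $f=\frac{L_f}2\|v\|^2+Dy_1$. The initial gap is at most $D\|b\|$, and $\nabla\Phi_b(v)=L_fv+D\nabla\psi(v)^\top b$. So~\eqref{eq:P} holds with $\Lambda=L_f$ and $\Gamma=D/(4R)$. Here $\Gamma^2/\mu=c_2^2\kappa^2D^2/64$.

Use the instance with the larger $\Gamma$, so that $\Gamma^2/\mu\ge c\kappa^2G^2$. Let $\mathcal Q=\{q_b:\|b\|\le b_0\}$, where $b_0\in(0,R/4]$ is small enough that the gap is at most $\Delta$. In both instances the first three derivatives of $l$ are bounded, uniformly in $z\in\mathcal Z$ and $\xi$. With Proposition~\ref{prop:tail}, this proves (i).

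\textbf{Step 4: Reduction to testing.} Put $\zeta=5\sqrt\epsilon/\Gamma$. Let $\mathcal P$ be a maximal $\zeta$-separated subset of $\{\|b\|\le2\zeta\}$. A volume comparison gives $|\mathcal P|\ge2^r$. For $b\in\mathcal P$, let $V_b=\{v:\|\nabla\Phi_b(v)\|\le2\sqrt\epsilon\}$.

By the first line of~\eqref{eq:P}, every point of $V_b$ has norm at most $C\sqrt\epsilon/L_f$. Choose $\epsilon_1$ so small that $2\zeta\le b_0$ and that the second line of~\eqref{eq:P} applies to all these points. A point of $V_b\cap V_{b'}$ would then give $\Gamma\|b-b'\|\le4\sqrt\epsilon$. So the sets $V_b$, $b\in\mathcal P$, are disjoint.

When the procedure succeeds under $q_b$, at least three quarters of its list lies in $V_b$. A majority vote therefore identifies $b$ with probability at least $1-\delta$. On the other hand, for $b,b'\in\mathcal P$,
\[
\mathrm{KL}(q_b\|q_{b'})\le\lambda^2\|b-b'\|^2\le\mathcal K:=1600\,\mu\epsilon/\Gamma^2 .
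\]
We apply two standard testing bounds~\cite[Chapter 2]{tsy}. Fano's inequality gives
\[
n\mathcal K\ge(1-\delta)\log|\mathcal P|-\log2\ge(\tfrac78r-1)\log2 .
\]
The Bretagnolle--Huber inequality, applied to two points of $\mathcal P$, gives $2\delta\ge\frac12e^{-n\mathcal K}$. Since $\delta\le1/8$, it follows that $n\mathcal K\ge\max\{\log2,\frac13\log(1/\delta)\}$. Combining the bounds gives $n\mathcal K\ge c(r+\log(1/\delta))$, which proves (ii).
\end{proof}

\end{document}
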